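\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\Fb}{\bar F}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Sharp rates of convergence for the stationary search cost distribution driven by a subordinator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items stored in a heap are requested at random, and each requested item is moved to the top. Let the request probabilities be the normalized increments, over a grid of $[0,1]$, of a driftless subordinator with infinite L\'evy measure. For $n$ equal intervals, Kume, Leisen and Lijoi identified the limit $S$ of the stationary search cost $S_n$ and, under an integrability condition, the limits of its integer moments. We determine how far $S_n$ is from $S$. The total variation distance, multiplied by $n$, converges to an explicit and possibly infinite constant, which it never exceeds. The same holds for $n(\E[h(S)]-\E[h(S_n)])$ if $h\ge0$ is non--decreasing and $\E[h(S)]<\infty$. Among all grids with $n$ intervals, equal spacing gives the stochastically largest search cost. Moments of every positive order converge whenever the mesh vanishes, and we give a necessary and sufficient condition for the limit to be finite. For the generalized gamma process and the two--parameter Poisson--Dirichlet process, with $0<\gamma<1$, $\theta>0$ and equal intervals, we find the exact rate at which each such moment converges or diverges. In these two cases the total variation distance has order $n^{-\min\{1,1/\gamma-1\}}$, with no logarithmic factor at $\gamma=1/2$.

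\medskip\noindent
\textbf{Keywords:} Coupon collector, Generalized gamma process, Move-to-front rule, Search cost distribution, Stochastic order, Subordinator, Total variation.
\end{abstract}

\section{Introduction}

Under the Move-to-Front (MtF) rule, a list reorganizes itself by bringing each requested item to the first position. Its efficiency is measured by the search cost, the number of items lying above the requested one. For fixed request probabilities, Fill and Holst \cite{fh} described the law of this cost through exponential clocks, and Flajolet, Gardy and Thimonier \cite{fgt} related it to the coupon collector's problem. Fill \cite{fill} obtained limit laws and rates for particular families of probabilities, and Jelenkovi\'c \cite{jel} found the tail of the cost under Zipf's law. Hildebrand \cite{hil} disproved a conjecture of Fill and Holst that the tail probabilities are Schur--concave, while Long \cite{long} has recently shown that they decrease along rays leaving the uniform vector.

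Random request probabilities built from a subordinator go back to Kingman \cite{king}, who computed the limiting mean cost for gamma and stable weights. Lijoi and Pr\"unster \cite{lp} treated the mean for general subordinators. Barrera and Paroissin \cite{bp} gave the Laplace transform for independent weights, and the Dirichlet case was studied in \cite{bhp}. Leisen, Lijoi and Paroissin \cite{llp} found the limits of all integer moments in the stable case. The closest work to ours is that of Kume, Leisen and Lijoi \cite{kll}. For a general subordinator and an equally spaced grid, they showed that the stationary cost $S_n$ tends to a mixed Poisson variable $S$, and that integer moments converge under an integrability condition. Their theorem gives no estimate of the error.

This paper turns that limit theorem into bounds which hold for every $n$ and are asymptotically exact. Our main result, Theorem \ref{main}, covers every driftless subordinator with infinite L\'evy measure. It states in particular that
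\[
\sup_n\, n\,\dtv(S_n,S)=\lim_{n\to\infty}n\,\dtv(S_n,S)
=\sum_{k\ge0}\Big(\P[S>k]-\tbinom{k+1}{2}\big(\P[S=k]-\P[S=k+1]\big)\Big)^+ ,
\]
whether or not the series is finite. It gives a similar identity for moments, and it shows that equal spacing approximates the tail probabilities of $S$ better than any other grid of the same size. We then characterize the finiteness of the moments of $S$. When the Laplace exponent varies regularly with index in $(0,1)$, we also compute the slower rates caused by heavy tails.

The starting point is that the cost for a finite list can be recovered from $S$ by merging items at random. Such compounding is familiar from the theory of hierarchical random measures; see \cite{clop}. Most of the work lies in two inequalities for the resulting coupon collector's problem, proved in parts (a) and (b) of Theorem \ref{main}.

\subsubsection*{Outline of the paper}

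Section 2 fixes the notation and recalls the results of \cite{bp} and \cite{kll}. Section 3 contains the main theorem, the criterion for finite moments and the rates under regular variation. Section 4 applies them to the generalized gamma and two--parameter Poisson--Dirichlet processes.

\section{The stationary search cost and its limit}

Let $\xi$ be a subordinator with no drift and with L\'evy measure $\nu$ of infinite total mass. Thus $\E[\edr^{-s\xi_t}]=\edr^{-t\psi(s)}$, where
\[
\psi(s)=\int_0^\infty(1-\edr^{-sw})\,\nu(\ddr w).
\]
The function $\psi$ is a concave increasing bijection of $[0,\infty)$, and $\psi'(\infty)=0$. For a grid $\pi$ given by $0=t_0<\dots<t_n=1$, put
\[
q_i=t_i-t_{i-1},\qquad \delta=\sum_{i=1}^nq_i^2,\qquad w_i=\xi_{t_i}-\xi_{t_{i-1}},\qquad p_i=\frac{w_i}{\xi_1}.
\]
The weights $w_i$ are almost surely positive. Given the weights, requests are independent and select item $i$ with probability $p_i$. We write $S_\pi\in\{0,\dots,n-1\}$ for the search cost when the MtF chain is in equilibrium, and $S_n$ when all $q_i=1/n$. Probabilities are always averaged over the weights. We rely on the following formula, stated here after a change of variables.

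\begin{thm}[Barrera and Paroissin \cite{bp}]\label{BP}
For independent positive weights with Laplace transforms $\phi_1,\dots,\phi_n$, the generating function of the stationary search cost at $z\in(0,1]$ is
\[
\sum_{i=1}^n\int_0^\infty\!\!\int_0^\infty\phi_i''(x+y)\prod_{j\ne i}\big[z\phi_j(x)+(1-z)\phi_j(x+y)\big]\,\ddr x\,\ddr y .
\]
\end{thm}

Let $(X,Y)$ have the probability density $-\psi''(x+y)\edr^{-\psi(x)}$ on $(0,\infty)^2$. Let $N$ be an independent Poisson process of unit rate, and define
\[
\Lambda=\psi(X+Y)-\psi(X),\qquad S=N(\Lambda),\qquad \Psi(l)=\E[\Lambda^l].
\]
Put $g=\psi'\circ\psi^{-1}$. Integrating the density first in $y$ gives
\begin{equation}\label{G}
G(\lambda):=\P[\Lambda>\lambda]=\int_0^\infty\edr^{-\psi(x)}g(\psi(x)+\lambda)\,\ddr x
=\int_0^\infty\edr^{-a}\,\frac{g(a+\lambda)}{g(a)}\,\ddr a .
\end{equation}
In this notation the result to be improved reads as follows. It is not used in our proofs.

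\begin{thm}[Kume, Leisen and Lijoi \cite{kll}]\label{KLL}
The variables $S_n$ converge to $S$ in distribution. Suppose that, for $l=1,\dots,k$, the integrals
\[
I_n(l)=\int_0^\infty\!\!\int_0^\infty\edr^{-\frac{n-2}{n}\psi(x)-\frac2n\psi(x+y)}\,\psi'(x+y)^2\,[\psi(x+y)-\psi(x)]^{l-1}\,\ddr x\,\ddr y
\]
are bounded in $n$. Then $\E[S_n^k]\to\sum_{l=1}^ka_l^{(k)}\Psi(l)$, where the $a_l^{(k)}$ are the Stirling numbers of the second kind.
\end{thm}

By monotone convergence and \eqref{G}, $I_n(l)$ increases to $\Psi(l)/l$. The hypothesis therefore says that the limiting moment is finite. Theorem \ref{crit} below determines when this happens.

\section{Subordinator--based search cost for a finite list}

Write $f(k)=\P[S=k]$ and $\Fb(k)=\P[S\ge k]$, and let $f_n$ and $\Fb_n$ be the corresponding functions for $S_n$. The symbol $\st$ denotes the usual stochastic order, and $\dtv(S_\pi,S)=\sum_k(\P[S_\pi=k]-f(k))^+$. The error is governed by the quantities
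\begin{align*}
D(k)&=k\Fb(k)+\tbinom k2f(k),\\
c(k)&=D(k+1)-D(k)=\Fb(k+1)-\tbinom{k+1}2\big(f(k)-f(k+1)\big),
\end{align*}
for $k\ge0$, and by $C=\sum_{k\ge0}c(k)^+\in(0,\infty]$.

\begin{thm}\label{main}
Let $\xi$ be any driftless subordinator with infinite L\'evy measure.
\begin{itemize}
\item[\rm(a)] For every grid $\pi$ with $n$ intervals,
\[
S_\pi\st S_n\st S_{n+1}\st S,\qquad \delta\,\Fb(1)\le\dtv(S_\pi,S)\le1-\E[\edr^{-\delta\Lambda}].
\]
Along any sequence of grids, $S_\pi\to S$ in distribution if and only if $\max_iq_i\to0$. In that case $\E[h(S_\pi)]\to\E[h(S)]\in[0,\infty]$ for every non--decreasing $h\ge0$.
\item[\rm(b)] One has $C\le\E[S]$ and
\[
\sup_n\,n\,\dtv(S_n,S)=\lim_{n\to\infty}n\,\dtv(S_n,S)=C .
\]
\item[\rm(c)] If $h\ge0$ is non--decreasing and $\E[h(S)]<\infty$, then both the supremum and the limit of $n(\E[h(S)]-\E[h(S_n)])$ are equal to
\[
\sum_{k\ge1}\big(h(k)-h(k-1)\big)D(k)\in[0,\infty].
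\]
\item[\rm(d)] For every real $r>0$ and every $n\ge2$,
\[
5^{-\max\{r,1\}}\,\E[\min\{S,n\}^r]\le\E[S_n^r]\le\E[\min\{S,n\}^r].
\]
If $\E[S^r]<\infty$, then also
\[
\frac r{r+1}\le\frac{\E[S^r]-\E[S_n^r]}{\E[S^r\min\{1,S/n\}]}\le1+\frac r2 .
\]
\end{itemize}
\end{thm}

The proof needs a representation of $S_\pi$. Let $L_0,L_1,\dots$ be independent labels with $\P[L_m=i]=q_i$, independent of $(N,\Lambda)$. Let $K_m$ be the number of distinct values among $L_1,\dots,L_m$, and put $\tau=\min\{m\ge1:L_m=L_0\}$.

\begin{lem}\label{rep}
The cost $S_\pi$ has the same law as $K_{\min\{S,\tau-1\}}$. Moreover, $f$ is non--increasing.
\end{lem}

\begin{proof}
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of $N$, and give $\Gamma_m$ the label $L_m$. If $\eta_i$ is the first point with label $i$, then the $\eta_i$ are independent exponential variables with rates $q_i$, and almost surely
\begin{equation}\label{clocks}
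K_{\min\{S,\tau-1\}}=\#\big\{j:\eta_j<\min\{\Lambda,\eta_{L_0}\}\big\}.
\end{equation}
The generating function of this variable is $\sum_iq_i\E[\Pi_i(\min\{\Lambda,\eta_i\})]$, where
\[
\Pi_i(\lambda)=\prod_{j\ne i}\big[z+(1-z)\edr^{-q_j\lambda}\big].
\]
Now take $\phi_j=\edr^{-q_j\psi}$ in Theorem \ref{BP} and write $\lambda=\psi(x+y)-\psi(x)$. The $i$--th summand becomes
\[
q_i\int_0^\infty\!\!\int_0^\infty\big[q_i\psi'(x+y)^2-\psi''(x+y)\big]\,\edr^{-\psi(x)}\,\edr^{-q_i\lambda}\,\Pi_i(\lambda)\,\ddr x\,\ddr y .
\]
The term containing $\psi''$ equals $q_i\E[\Pi_i(\Lambda);\eta_i>\Lambda]$. In the other term, replace the variable $y$ by $\lambda$. By \eqref{G}, this term equals
\[
q_i\int_0^\infty q_i\edr^{-q_i\lambda}G(\lambda)\Pi_i(\lambda)\,\ddr\lambda=q_i\E[\Pi_i(\eta_i);\eta_i<\Lambda].
\]
The two generating functions therefore agree.

Since $\psi'$ is a Laplace transform, it is log--convex. So $g'=(\psi''/\psi')\circ\psi^{-1}$ is non--decreasing, and both $g$ and $G$ are convex. With $\Gamma_0=0$ we have $\Fb(k)=\E[G(\Gamma_k)]$. Hence $f(k)=\E[G(\Gamma_k)-G(\Gamma_k+A)]$, where $A$ is an independent standard exponential variable. By convexity this is non--increasing in $k$.
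\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $1\le k\le n$, let $T_k=\min\{m:K_m=k\}$, so that $T_k\ge k$. Exchanging $L_0$ and $L_{s+1}$ shows that $\P[K_s=k,\tau>s]=\P[T_{k+1}=s+1]$. Thus, for any grid and $0\le k\le n-1$,
\begin{equation}\label{nohit}
\P[K_S=k,\ \tau>S]=\E[f(T_{k+1}-1)]\le f(k).
\end{equation}
Suppose the grid is equally spaced. Then $T_k-1$ is a sum of independent geometric variables on $\{1,2,\dots\}$, with success probabilities $1-i/n$ for $i=1,\dots,k-1$. The variable $U=K_{\tau-1}$ is uniform on $\{0,\dots,n-1\}$ and independent of $(S,L_1,L_2,\dots)$, and $S_n$ has the law of $\min\{K_S,U\}$. Since $\tau>S$ exactly when $U\ge K_S$, we obtain
\begin{align}
\Fb_n(k)&=(1-k/n)\,\E[\Fb(T_k)], &&1\le k\le n,\label{tail}\\
f_n(k)&=\E[f(T_{k+1}-1)]+n^{-1}\E[\Fb(T_{k+1})], &&0\le k\le n-1.\label{mass}
\end{align}

\medskip\noindent\emph{Part (a).}
The variable $T_k$ decreases stochastically with $n$, so \eqref{tail} gives $S_n\st S_{n+1}\st S$. By Lemma \ref{rep}, $\P[S_\pi=0]=f(0)+\delta\Fb(1)$, which gives the lower bound on the distance. By \eqref{nohit} and Jensen's inequality,
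\[
\dtv(S_\pi,S)\le\P[\tau\le S]=1-\E\Big[\sum_iq_i\edr^{-q_i\Lambda}\Big]\le1-\E[\edr^{-\delta\Lambda}].
\]
The criterion for convergence follows because $(\max_iq_i)^2\le\delta\le\max_iq_i$. The convergence of $\E[h(S_\pi)]$ then follows from Fatou's lemma and the inequality $K_{\min\{S,\tau-1\}}\le S$.

It remains to prove $S_\pi\st S_n$. Fix $1\le k\le n-1$, and let $P_q(\lambda)$ be the probability that \eqref{clocks} is at least $k$ given $\Lambda=\lambda$. A star will denote the uniform vector $q$. We show that $P_q(\lambda)\le P_*(\lambda)$ for all $\lambda$. Decompose according to the set $I$ of the first $k-1$ labels to appear, the next new label $i$, and $j=L_0$. This gives $P_q(\lambda)=\int_0^\lambda H_q(t)\,\ddr t$, where
\[
H_q(t)=\edr^{-t}\sum_{|I|=k-1}\Big(\sum_{i,j\notin I,\ i\ne j}q_iq_j\Big)\prod_{l\in I}(\edr^{q_lt}-1).
\]
The coefficients in large parentheses add up to $\binom{n-2}{k-1}(1-\delta)$. Normalize them to probabilities $\omega_I$ and put $R(a,t)=(\edr^{at}-1)/(\edr^t-1)$. Then
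\[
\frac{H_q(nt)}{H_*(nt)}=\frac{1-\delta}{1-1/n}\,M(t),\qquad M(t)=\sum_I\omega_I\prod_{l\in I}R(nq_l,t),
\]
and the factor in front of $M(t)$ is at most $1$.

The function
\begin{equation}\label{v}
v(t)=\frac t{1-\edr^{-t}}=\frac t2+\frac t2\coth\frac t2
\end{equation}
is convex and increasing on $[0,\infty)$, with $v(0)=1$ and $v'(0)=1/2$. Indeed, $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$. Since $\partial_a\log R=t/(1-\edr^{-at})$ decreases in $a$, the tangent at $a=1$ gives the first of the inequalities
\[
\log R(a,t)\le(a-1)v(t),\qquad \partial_t\log R(a,t)=\frac{v(at)-v(t)}t\ge(a-1)v'(t).
\]
The second is the convexity of $v$. Together they show that $\log R(a,t)/v(t)$ is non--decreasing in $t$ for each $a>0$. By Jensen's inequality,
\[
M(t)\ge M(s)^{v(t)/v(s)},\qquad t>s>0 .
\]
If $H_q(ns)>H_*(ns)$, then $M(s)>1$, and so $M(t)\ge M(s)$ for all $t>s$. The set $\{H_q>H_*\}$ is therefore empty or a half--line extending to $+\infty$. Consequently $P_*-P_q$, which vanishes at $0$, is first non--decreasing and then non--increasing, where either phase may be absent. It is enough to check that its limit at infinity is non--negative.

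This last inequality is known \cite[Corollary A.4]{long}, and we include the argument. Let $\chi_i$ be the probability that $\eta_i$ is among the $k$ smallest clocks. Then $\sum_i\chi_i=k$ and $P_*(\infty)-P_q(\infty)=\sum_iq_i\chi_i-k/n$. Suppose $q_i\ge q_j$, and condition on the other clocks and on the two values $a<b$ taken by $\eta_i,\eta_j$. The odds that $\eta_i=a$ are $\edr^{(q_i-q_j)(b-a)}\ge1$, so $\chi_i\ge\chi_j$. Chebyshev's sum inequality now gives $\sum_iq_i\chi_i\ge k/n$.

\medskip\noindent\emph{Part (c).}
We prove this before (b). By \eqref{tail}, for $1\le k<n$,
\begin{equation}\label{diff}
\Fb(k)-\Fb_n(k)=\frac kn\Fb(k)+\Big(1-\frac kn\Big)\E[\Fb(k)-\Fb(T_k)].
\end{equation}
Since $f$ is non--increasing, the expectation lies between $f(k)\P[T_k>k]$ and $f(k)\E[T_k-k]$. Also
\[
\P[T_k>k]=1-\prod_{i<k}\Big(1-\frac in\Big),\qquad \E[T_k-k]=\sum_{i<k}\frac i{n-i}\le\frac{\binom k2}{n-k}.
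\]
As $\Fb_n(k)=0$ for $k\ge n$, it follows that for all $k,n\ge1$
\begin{equation}\label{sand}
0\le\Fb(k)-\Fb_n(k)-\min\Big\{1,\frac kn\Big\}\Fb(k)\le\mathbf 1_{\{k<n\}}\binom k2\frac{f(k)}n ,
\end{equation}
and that for each $k\ge1$
\begin{equation}\label{point}
\sup_n\,n\big(\Fb(k)-\Fb_n(k)\big)=\lim_{n\to\infty}n\big(\Fb(k)-\Fb_n(k)\big)=D(k).
\end{equation}
Multiply by $h(k)-h(k-1)$, sum over $k$, and use Fatou's lemma for the lower limit.

\medskip\noindent\emph{Part (b).}
The monotonicity of $f$ gives $c(k)\le\Fb(k+1)$, and hence $C\le\E[S]$. By \eqref{point}, $n(f_n(k)-f(k))\to c(k)$. Fatou's lemma yields $\liminf_n n\,\dtv(S_n,S)\ge C$. We must prove that $n\,\dtv(S_n,S)\le C$ for every $n$.

Only $k\le n-1$ contributes to the distance, and $n(f_n(0)-f(0))=\Fb(1)=c(0)$. Fix $1\le k\le n-1$, and put
\[
J=T_{k+1}-1\ge k,\qquad b(k,j)=\frac{n\,\P[J>j]}{\binom{j+1}2},\qquad a_j=\P[J=j]-b(k,j),\qquad j\ge k.
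\]
In \eqref{mass}, use $f(k)-\E[f(J)]=\sum_{j\ge k}\P[J>j](f(j)-f(j+1))$ and the definition of $c(j)$. The result is
\begin{equation}\label{split}
n\big(f_n(k)-f(k)\big)=\sum_{j\ge k}a_j\Fb(j+1)+\sum_{j\ge k}b(k,j)\,c(j).
\end{equation}
Both series converge absolutely, since $J$ has geometrically decaying tails. We claim that the first is non--positive.

The generating function of $J$ is $\Phi(x)=\prod_{i=1}^k(1-i/n)x/(1-ix/n)$. For $0<x\le1$, the inequality between arithmetic and harmonic means gives
\[
\frac{x\Phi'(x)}{\Phi(x)}=\sum_{i=1}^k\frac1{1-ix/n}\ge\frac k{1-(k+1)x/(2n)} .
\]
Moreover $\int_0^1x\Phi'(x)\,\ddr x=\E[J/(J+1)]\ge k/(k+1)$. Therefore
\[
\E\Big[\frac1J\Big]=\int_0^1\frac{\Phi(x)}x\,\ddr x\le\frac1k\int_0^1\Big(1-\frac{(k+1)x}{2n}\Big)\Phi'(x)\,\ddr x\le\frac1k-\frac1{2n},
\]
and so
\[
\sum_{j\ge k}a_j=1-2n\sum_{j\ge k}\P[J>j]\Big(\frac1j-\frac1{j+1}\Big)=1-2n\Big(\frac1k-\E\Big[\frac1J\Big]\Big)\le0 .
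\]
The law of $J$ is a convolution of geometric laws and is thus log--concave. Hence $\P[J=j]/\P[J>j]$ is non--decreasing in $j$, and once $a_j$ is positive it stays positive. Since the total sum is non--positive, so is every partial sum $\sum_{j=k}^ma_j$. This proves the claim, because
\[
\sum_{j\ge k}a_j\Fb(j+1)=\sum_{m\ge k}f(m+1)\sum_{j=k}^ma_j\le0 .
\]

Next, $T_{k+1}>j+1$ means that $K_{j+1}\le k$. For fixed $j\ge1$ we get
\[
\sum_{k=1}^{\min\{j,n-1\}}\P[T_{k+1}>j+1]\le\E[j+1-K_{j+1}]\le\frac1n\binom{j+1}2,
\]
since the number of repetitions among $L_1,\dots,L_{j+1}$ is at most the number of equal pairs. In other words, $\sum_kb(k,j)\le1$. Taking positive parts in \eqref{split} and summing over $k$ gives
\[
n\,\dtv(S_n,S)\le c(0)+\sum_{j\ge1}c(j)^+=C .
\]

\medskip\noindent\emph{Part (d).}
Realize $S_n$ as in Lemma \ref{rep}, so that $S_n\le\min\{S,n\}$. Condition on $S=s\ge1$ and put $m=\min\{s,n\}$. A label $j\ne L_0$ is counted exactly when it appears among $L_1,\dots,L_s$ before any appearance of $L_0$. Hence
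\begin{equation}\label{mean}
\E[S_n\mid S=s]=\frac{n-1}2\Big(1-\Big(1-\frac2n\Big)^s\Big)\ge\frac n4\big(1-\edr^{-2m/n}\big)\ge\frac{1-\edr^{-2}}4\,m\ge\frac m5 .
\end{equation}
The first assertion follows from Jensen's inequality if $r\ge1$, and from $(S_n/m)^r\ge S_n/m$ if $r<1$.

For the second, multiply \eqref{sand} by $k^r-(k-1)^r$ and sum over $k$. For $k\le s$ one has $(k/s)\min\{1,s/n\}\le\min\{1,k/n\}\le\min\{1,s/n\}$. Thus
\[
\frac r{r+1}\,s^r\min\Big\{1,\frac sn\Big\}\le\sum_{k=1}^s\big(k^r-(k-1)^r\big)\min\Big\{1,\frac kn\Big\}\le s^r\min\Big\{1,\frac sn\Big\}.
\]
Finally, $1-(1-1/k)^r\le r/(k-1)$ for $k\ge2$, so $\binom k2(k^r-(k-1)^r)\le rk^{r+1}/2$. The right side of \eqref{sand} therefore contributes at most $(r/2)\E[S^r\min\{1,S/n\}]$.
\end{proof}

Part (c) supplies the next term in Theorem \ref{KLL}. Apply it to the falling factorials, whose expectations under the law of $S$ are the numbers $\Psi(l)$. If $k$ is a positive integer and $\Psi(k)<\infty$, then
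\[
\lim_{n\to\infty}n\big(\E[S^k]-\E[S_n^k]\big)=\sum_{l=1}^ka_l^{(k)}\Big[\binom{l+1}2\Psi(l)+\frac{l(l+3)}{2(l+1)}\Psi(l+1)\Big],
\]
and no term of the sequence exceeds this limit. For $k=1$ the limit is $\E[S^2]$.

We now decide which moments are finite. Put $\bar\nu(w)=\nu([w,\infty))$.

\begin{thm}\label{crit}
Let $\xi$ be as in Theorem \ref{main} and let $r>0$. Then $\lim_n\E[S_n^r]=\E[S^r]$ is finite if and only if
\begin{equation}\label{test}
\int_{(0,1)}w\,\psi(1/w)^r\;\E\Big[\frac1{w+\xi_1}\Big]\,\nu(\ddr w)<\infty .
\end{equation}
If $\E[1/\xi_1]<\infty$, this is equivalent to $\int_0^1\bar\nu(w)^{r+1}\,\ddr w<\infty$.
\end{thm}

\begin{proof}
The ratio $(1+\E[N(\lambda)^r])/(1+\lambda^r)$ is bounded away from $0$ and $\infty$, so we may replace $S$ by $\Lambda$. Since $-\psi''(x+y)=\int w^2\edr^{-(x+y)w}\nu(\ddr w)$, we can write $Y=A/W$. Here $A$ is standard exponential and independent of $(X,W)$, whose law is $w\edr^{-xw-\psi(x)}\,\ddr x\,\nu(\ddr w)$. Then $W$ has law $w\,\E[(w+\xi_1)^{-1}]\,\nu(\ddr w)$, and $\psi(X)$ is standard exponential. As $\psi$ is increasing and concave with $\psi(0)=0$,
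\[
\min\{A,1\}\,\psi(1/W)-\psi(X)\le\Lambda\le\max\{A,1\}\,\psi(1/W).
\]
Thus $\E[\Lambda^r]<\infty$ if and only if $\E[\psi(1/W)^r]<\infty$, which is \eqref{test}.

If $\E[1/\xi_1]<\infty$, the expectation in \eqref{test} is bounded away from $0$ and $\infty$ on $(0,1)$. The condition then amounts to the finiteness of
\[
\int\min\{w,1\}\,\psi(1/w)^r\,\nu(\ddr w)=\int_0^1\int_{[z,\infty)}\psi(1/w)^r\,\nu(\ddr w)\,\ddr z .
\]
We have $(1-\edr^{-1})\bar\nu(w)\le\psi(1/w)\le w^{-1}\int_0^w\bar\nu(y)\,\ddr y$. The inner integral is therefore at most $(z^{-1}\int_0^z\bar\nu(y)\,\ddr y)^{r+1}$, and Hardy's inequality gives sufficiency. Conversely, $\nu\{w:\bar\nu(w)\le a\}\le a$ for every $a>0$, so
\[
\int_{[z,\infty)}\bar\nu(w)^r\,\nu(\ddr w)\ge\int_0^{\bar\nu(z)}ra^{r-1}(\bar\nu(z)-a)\,\ddr a=\frac{\bar\nu(z)^{r+1}}{r+1}.
\]
This gives necessity.
\end{proof}

When the constants in Theorem \ref{main} are infinite, the exact rates depend on the tail of $S$. For $\alpha>0$ and $0<x<1$, put $t_x=-\log(1-x)$ and $\rho(x)=(1-x)t_x^{-\alpha}$. Put $\rho(x)=0$ for $x\ge1$, and define
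\[
\Delta(x)=x^{-\alpha}-\rho(x),\qquad \ell(n)=\sum_{k=1}^nk^{\alpha-1}\Fb(k).
\]

\begin{thm}\label{regvar}
Suppose that $\psi$ varies regularly at infinity with index $\gamma\in(0,1)$, and let $\alpha=1/\gamma-1$. Then $\Fb(k)\sim\gamma\,\E[1/\xi_1]\,k/\psi^{-1}(k)$, and the following hold as $n\to\infty$.
\begin{itemize}
\item[\rm(i)] If $\gamma>1/2$, then $\dtv(S_n,S)\sim\kappa_\alpha\Fb(n)$, where $\kappa_\alpha=\max_{0<x<1}\Delta(x)$.
\item[\rm(ii)] If $r>\alpha$, then $\E[S_n^r]\sim n^r\Fb(n)\int_0^1rx^{r-1}\rho(x)\,\ddr x$.
\item[\rm(iii)] If $\max\{0,\alpha-1\}<r<\alpha$, then $\E[S^r]-\E[S_n^r]\sim n^r\Fb(n)\int_0^\infty rx^{r-1}\Delta(x)\,\ddr x$.
\item[\rm(iv)] If $\E[S^\alpha]=\infty$, then $\E[S_n^\alpha]\sim\alpha\,\ell(n)$. If in addition $r=\alpha-1>0$, then $\E[S^r]-\E[S_n^r]\sim r(1+\alpha/2)\,\ell(n)/n$.
\end{itemize}
\end{thm}

\begin{proof}
We use standard facts on regular variation from \cite[Chapter 1]{bgt}. The monotone density theorem gives $\psi'(x)\sim\gamma\psi(x)/x$. Hence $g(\lambda)\sim\gamma\lambda/\psi^{-1}(\lambda)$, which varies regularly with index $-\alpha$. Since $g$ decreases and $\int_0^\infty\edr^{-\psi(x)}\ddr x=\E[1/\xi_1]<\infty$, dominated convergence in \eqref{G} gives $G(\lambda)\sim\E[1/\xi_1]\,g(\lambda)$. For each $\epsilon>0$, $\P[|\Gamma_k-k|>\epsilon k]$ is exponentially small in $k$. So $\Fb(k)=\E[G(\Gamma_k)]\sim G(k)$, as claimed.

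The monotone density theorem, applied to $f$, now gives
\begin{equation}\label{dens}
f(k)\sim\alpha\Fb(k)/k,\qquad D(k)\sim(1+\alpha/2)\,k\Fb(k).
\end{equation}
By Potter's bounds, for each $\epsilon>0$ and uniformly in $k,n\ge1$,
\begin{equation}\label{potter}
\Fb(k)/\Fb(n)=O\big(\max\{(k/n)^{-\alpha-\epsilon},(k/n)^{-\alpha+\epsilon}\}\big).
\end{equation}
If $k/n\to x\in(0,1)$, then $\E[T_k]/n\to t_x$ and $\mathrm{Var}(T_k)=O(n)$, so $T_k/n\to t_x$ in probability. Since $T_k\ge k$, bounded convergence applies in \eqref{tail} and \eqref{mass}. It yields
\begin{equation}\label{scale}
\frac{\Fb_n(k)}{\Fb(n)}\to\rho(x),\qquad \frac{n(f_n(k)-f(k))}{\Fb(n)}\to\alpha t_x^{-\alpha-1}+t_x^{-\alpha}-\alpha x^{-\alpha-1}=\Delta'(x).
\end{equation}

(i) Here $\alpha<1$. By \eqref{mass}, $n(f_n(k)-f(k))^+\le\Fb(k+1)$. Taking $k=\lfloor nx\rfloor$ and using \eqref{potter} for domination, we obtain
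\[
\dtv(S_n,S)/\Fb(n)\to\int_0^1\Delta'(x)^+\,\ddr x .
\]
With $v$ as in \eqref{v}, $\Delta'(x)>0$ is equivalent to $v(t_x)^{1+\alpha}<1+t_x/\alpha$. The function $v^{1+\alpha}$ is convex and superlinear. At the origin it has value $1$ and slope $(1+\alpha)/2<1/\alpha$. So $\Delta$ first increases and then decreases on $(0,1)$. Since $\Delta(x)=O(x^{1-\alpha})$ as $x\to0$, the integral equals $\kappa_\alpha$.

(ii) and (iii) Write $\E[S_n^r]=n^r\int_0^\infty rx^{r-1}\Fb_n(\lceil nx\rceil)\,\ddr x$, and likewise for $S$. In (ii), the ratio $\Fb_n(\lceil nx\rceil)/\Fb(n)$ vanishes for $x>1$ and is $O(x^{-\alpha-\epsilon})$ for $x\le1$. In (iii), by \eqref{point}, \eqref{dens} and \eqref{potter}, the ratio $(\Fb-\Fb_n)(\lceil nx\rceil)/\Fb(n)$ is $O(1+x^{1-\alpha-\epsilon})$ for $x\le1$ and $O(x^{-\alpha+\epsilon})$ for $x>1$. For small $\epsilon$, both statements follow from \eqref{scale} and dominated convergence.

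(iv) Here $\ell(n)\to\infty$. By \cite[Proposition 1.5.9a]{bgt}, $\ell$ varies slowly and $n^\alpha\Fb(n)=o(\ell(n))$. From \eqref{point}, \eqref{dens} and Karamata's theorem,
\[
\E[S_n^\alpha]=\sum_{k\le n}\big(k^\alpha-(k-1)^\alpha\big)\Fb(k)+O\big(n^\alpha\Fb(n)\big)\sim\alpha\,\ell(n).
\]
For $r=\alpha-1>0$, the same facts give
\[
\E[S^r]-\E[S_n^r]\le\frac1n\sum_{k\le n}\big(k^r-(k-1)^r\big)D(k)+O\big(n^r\Fb(n)\big)\sim r\Big(1+\frac\alpha2\Big)\frac{\ell(n)}n .
\]
For the lower bound, let $V=T_k-k$ with $k\le n/2$. Then $\binom k2/n\le\E[V]\le k^2/n$ and $\mathrm{Var}(V)\le2\E[V]$. Hence, for $\epsilon>0$,
\[
\E[\Fb(k)-\Fb(T_k)]\ge f(\lceil(1+\epsilon)k\rceil)\,\E[V;V\le\epsilon k]\ge f(\lceil(1+\epsilon)k\rceil)\,\E[V]\Big(1-\frac{2+k^2/n}{\epsilon k}\Big).
\]
With \eqref{diff}, \eqref{point} and \eqref{dens}, this shows that $n(\Fb(k)-\Fb_n(k))/D(k)\to1$ when $k\to\infty$ and $k/n\to0$. The ratio is therefore as close to $1$ as we wish on $m\le k\le n/m$, once $m$ is large. Summing over this range and using $\ell(n/m)-\ell(m)\sim\ell(n)$ gives the matching lower bound.
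\end{proof}

\section{The generalized gamma and two--parameter Poisson--Dirichlet processes}

Fix $\gamma\in(0,1)$ and put $\alpha=1/\gamma-1$. The generalized gamma subordinator with parameter $u\ge0$ has Laplace exponent $\psi(s)=((u+s)^\gamma-u^\gamma)/\gamma$. For the two--parameter Poisson--Dirichlet process with $\theta>0$ we proceed as in \cite{kll}, using the representation of Pitman and Yor \cite[Proposition 21]{py}. Let $Z$ be a gamma variable with shape $\theta/\gamma$ and unit scale. Given $Z$, the weights are the increments of a subordinator with exponent $Z((1+s)^\gamma-1)$. The laws of $S_n$, $\Lambda$ and $S$ are then averaged over $Z$. Define
\[
\mu=\edr^{u^\gamma/\gamma}\int_{u^\gamma/\gamma}^\infty z^\alpha\edr^{-z}\,\ddr z\qquad\text{and}\qquad\mu=\frac{\Gamma((\theta+1)/\gamma)}{\Gamma(\theta/\gamma+1)}
\]
in the first and the second model, respectively.

\begin{thm}\label{gg}
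In both models the conclusions of Theorem \ref{main} hold, and $\Fb(k)\sim\mu k^{-\alpha}$. As $n\to\infty$,
\[
\dtv(S_n,S)\sim\begin{cases}C\,n^{-1}&\text{if }\gamma<1/2,\text{ where }C<\infty,\\[2pt] \frac32\,\mu\,n^{-1}&\text{if }\gamma=1/2,\\[2pt] \kappa_\alpha\,\mu\,n^{-\alpha}&\text{if }\gamma>1/2.\end{cases}
\]
For $0<r<\alpha$, the moment $\E[S^r]$ is finite and
\[
\E[S^r]-\E[S_n^r]\sim\begin{cases}n^{-1}\sum_{k\ge1}(k^r-(k-1)^r)D(k)&\text{if }r<\alpha-1,\\[2pt] \mu\,r(1+\alpha/2)\,n^{-1}\log n&\text{if }r=\alpha-1,\\[2pt] \mu\,n^{r-\alpha}\int_0^\infty rx^{r-1}\Delta(x)\,\ddr x&\text{if }r>\alpha-1.\end{cases}
\]
The remaining moments diverge, with
\[
\E[S_n^\alpha]\sim\mu\alpha\log n,\qquad \E[S_n^r]\sim\mu\,n^{r-\alpha}\int_0^1rx^{r-1}\rho(x)\,\ddr x\quad(r>\alpha).
\]
\end{thm}

\begin{proof}
Both assertions of Lemma \ref{rep} are preserved by averaging over $Z$. The proof of Theorem \ref{main} uses nothing else about the weights. The proof of Theorem \ref{regvar}(i)--(iv) uses, in addition, only that $\Fb$ varies regularly with index $-\alpha$.

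Put $\beta=u^\gamma/\gamma$ in the first model and $\beta=Z$ in the second. Given $\beta$, the function $g(a)$ is proportional to $(\beta+a)^{-\alpha}$. So \eqref{G} gives
\[
G(\lambda)=\E[(1+\lambda/B)^{-\alpha}],\qquad B=\beta+A,
\]
with $A$ standard exponential and independent of $\beta$. By monotone convergence, $\lambda^\alpha G(\lambda)\to\E[B^\alpha]=\mu$. As before, $\Fb(k)\sim G(k)$. It follows that $\E[S^r]<\infty$ exactly when $r<\alpha$, that $\ell(n)\sim\mu\log n$, and that $D(k)\sim(1+\alpha/2)\mu k^{1-\alpha}$. Theorems \ref{main} and \ref{regvar} now give every assertion except the distance at $\gamma=1/2$.

In that case $\alpha=1$. We show that $c(k)\ge0$ for all $k$. Since $c(k)$ is linear in the law of $S$, we may treat $\beta$ as fixed. With $A'$ a further independent standard exponential variable, $G(\lambda)=\E[\edr^{-\lambda A'/B}]$. Hence $\Fb(k)=\E[Q^k]$, where $Q=B/(B+A')$, and
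\[
c(k)=\E[\varphi_k(Q)],\qquad \varphi_k(x)=x^k\Big(x-\tbinom{k+1}2(1-x)^2\Big).
\]
For $0<x<1$ we have $\P[Q\le x]=\E[\edr^{-B(1-x)/x}]=x\edr^{-\beta(1-x)/x}$. The second derivative of this function is $\beta^2x^{-3}\edr^{-\beta(1-x)/x}\ge0$, so $Q$ has a non--decreasing density $f_Q$. Clearly $c(0)>0$. For $k\ge1$, $\varphi_k$ changes sign once on $(0,1)$, from negative to positive, at some point $x_k$. Therefore
\[
c(k)\ge f_Q(x_k)\int_0^1\varphi_k(x)\,\ddr x=\frac{3f_Q(x_k)}{(k+2)(k+3)}\ge0 .
\]
The series for $C$ thus telescopes, and $C=\lim_kD(k)=3\mu/2$. Theorem \ref{main}(b) completes the proof.
\end{proof}

\medskip\noindent\textbf{Remark:} At $\gamma=1/2$ one has $\mu=1+2\sqrt u$ in the first model and $\mu=1+2\theta$ in the second. The bound $\dtv(S_n,S)\le3\mu/(2n)$ then holds for every $n$, although $\E[S]=\infty$. As a check on Theorem \ref{main}(c), take the gamma subordinator with $\psi(s)=\theta\log(1+s)$. By \eqref{G}, $\Lambda$ is exponential with mean $\theta$, and the identity in \eqref{mean} returns Kingman's formula $\E[S_n]=\theta(n-1)/(n+2\theta)$. Thus $n(\E[S]-\E[S_n])$ increases to $2\theta^2+\theta$, which is indeed $\E[S^2]$.

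\end{document}
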